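# Inverse Game Theory by Factoring: Short Proofs for Succinct Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuleshov and Schrijvers proved that utilities explaining observed correlated equilibria can be found in polynomial time in graphical, polymatrix, hypergraphical, congestion, facility location, network design and scheduling games. Their proof computes outcome probabilities class by class, using dynamic programming when players share resources. We give a proof with no dynamic programming. After at most one linear substitution, the utilities in all seven classes are linear combinations of product functions, and the distributive law gives a single closed formula for all the equilibrium constraints. We also give a shorter proof of the companion theorem that inference is NP-hard when the structure of the game is unknown.

## 1 Introduction

An equilibrium concept turns utilities into a prediction of play. An observer usually needs to go the other way, since play is visible and utilities are not. Someone who models commuters as players of a congestion game, for example, should be able to check whether any delay functions explain the routes they take.

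Kuleshov and Schrijvers [8] showed that this check takes polynomial time in the standard classes of succinct games. The equilibrium conditions are linear in the unknown parameters, so they form a linear program (LP). The difficulty is writing the LP down, because each coefficient is a sum over exponentially many joint actions.

Such a sum is easy when its summand is a product with one factor per player. The equilibrium is already given as a mixture of products. Our observation is that the unknowns can be chosen so that the utilities have this shape too.

### 1.1 Our Contributions

We reprove both main results of [8], under their original numbers.

- **Known structure (Theorem 4.3).** The proof in [8] introduces a summation property, reduces the LP coefficients to it, and then verifies it for each class. For congestion games this means computing the distribution of the load on each resource by a recursion. We use one identity for all classes. For congestion games we first write each delay function as a combination of exponentials, and no load distribution is ever computed. The only algorithmic result we cite is that LPs can be solved in polynomial time. See Section 4.
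- **Unknown structure (Theorem 5.1).** The reduction from 3-SAT in [8] preprocesses the formula and forces indifference by playing different games against each other. Ours uses one fact: a player who tosses a coin must be indifferent. A single equivalence then gives both the hardness of finding the structure and the ease of finding utilities once the structure is fixed. See Section 5.

### 1.2 Related Work

**Inverse Game Theory.** The model, both theorems, the LP formulation, and the idea of using one game per clause with one candidate graph per literal are due to Kuleshov and Schrijvers [8]. Waugh, Ziebart and Bagnell [12] had earlier expressed regret as a linear function of unknown utility weights. Among later papers, Ziani, Chandrasekaran and Ligett [13] invoke the summation property of [8], Goktas et al. [5] work with first-order oracles, and Alanqary et al. [2] compute similar constraints for distributions of polynomial support, where direct summation suffices.

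**Equilibrium Computation.** Papadimitriou and Roughgarden [9] showed, class by class, how to compute expected utilities under product distributions. Jiang, Leyton-Brown and Bhat [6] treat many classes at once by encoding them as action-graph games. The shortest previous route to Theorem 4.3 that we know combines linearity with an algorithm of this kind. Both papers rely on dynamic programming for congestion games, and that is the step we remove.

**Algebra and Probability.** Turning a function of a count into a sum of products by interpolation is an old idea. It underlies Ben-Or's depth-three formulas for symmetric polynomials (see [11]) and the closed form of Fernández and Williams for the Poisson binomial distribution [3]. We apply it to the unknown delay functions, so that it becomes a change of variables in the LP.

**Inverse Optimization.** Remark 4.5, which the main proofs do not need, uses node potentials in the manner standard for inverse shortest-path problems [1].

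## 2 Preliminaries

There are $n$ players. Player $i$ has a finite action set $A_i$ and a utility $u_i:A\to\mathbb R$, where $A=A_1\times\dots\times A_n$. We write $(s,\mathbf a_{-i})$ for the joint action in which $i$ plays $s$ and the others play $\mathbf a_{-i}$. The indicator of a statement $P$ is $\mathbf 1[P]$.

For a distribution $p$ on $A$, a function $f:A\to\mathbb R$, and actions $s,t\in A_i$, put

$$
\Delta_{ist}(p,f)=\sum_{\mathbf a_{-i}}p(s,\mathbf a_{-i})\bigl(f(s,\mathbf a_{-i})-f(t,\mathbf a_{-i})\bigr).
$$

This is linear in $f$. The distribution $p$ is a *correlated equilibrium* if

$$
\Delta_{ist}(p,u_i)\ge 0\qquad\text{for all } i \text{ and all } s,t\in A_i. \tag{1}
$$

When $u_i$ measures a cost, the inequality is reversed, both here and in (3) below.

We use Khachiyan's theorem [7]: given a system of linear equations and weak inequalities with rational coefficients, one can find a solution, or decide that there is none, in time polynomial in the bit length of the system.

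## 3 Succinct Games

The definitions in this section follow [8].

**Definition 3.1.** *In a* linear succinct game, *player $i$ has a finite set $\mathcal O_i$ of outcomes, a parameter vector $\mathbf v_i\in\mathbb R^{\mathcal O_i}$, and an outcome matrix $O_i\in\{0,1\}^{A\times\mathcal O_i}$. Its utility is*

$$
u_i(\mathbf a)=\sum_{o\in\mathcal O_i}O_i(\mathbf a,o)\,v_i(o).
$$

The matrices $O_i$ form the *structure* of the game. They are described implicitly, for instance by a graph. Actions and outcomes are listed explicitly, and all input numbers are rationals written in binary.

### 3.1 Representing Equilibria

An observed distribution is given as a *mixture of products*,

$$
p(\mathbf a)=\sum_{k=1}^K\lambda_k\prod_{j=1}^n q_{kj}(a_j).
$$

The input lists the weights $\lambda_k\ge0$, which sum to one, and the distributions $q_{kj}$ on $A_j$. Nash equilibria are the case $K=1$.

### 3.2 Non-Degeneracy and Side Constraints

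Zero parameters explain every observation, so [8] imposes a normalization.

**Condition 1 (Non-degeneracy).** *The entries of each $\mathbf v_i$ sum to one.*

A class of games may also tie parameters together, as when all players experience the same delays. We therefore allow any explicit system of linear equations and weak inequalities on $\mathbf v=(\mathbf v_1,\dots,\mathbf v_n)$, and call these the *side constraints*. They include Condition 1.

### 3.3 The Two Inverse Problems

**Definition 3.2 (Inverse-Utility).** *The input consists of the action sets $A_{il}$ and structures of $L$ games $G_1,\dots,G_L$ on the same $n$ players, a mixture of products $p_l$ for each game, and side constraints. The task is to find one $\mathbf v$ that meets the side constraints and makes every $p_l$ a correlated equilibrium of $G_l$, or to decide that none exists.*

**Definition 3.3 (Inverse-Game).** *The input is the same, except that each game comes with a list of candidate structures. The task is to select one candidate per game together with a solution of the resulting* Inverse-Utility *instance, or to decide that this is impossible.*

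## 4 Learning Utilities by Factoring

We first solve Inverse-Utility when utilities are combinations of products, and then put each class of games in that form.

### 4.1 Games in Product Form

A *product function* is a function $f(\mathbf a)=\prod_j f_j(a_j)$, given by the tables $f_j:A_j\to\mathbb Q$.

**Lemma 4.1.** *For a mixture of products $p$ and a product function $f$,*

$$
\Delta_{ist}(p,f)=\bigl(f_i(s)-f_i(t)\bigr)\sum_{k=1}^K\lambda_k\,q_{ki}(s)\prod_{j\ne i}\ \sum_{a_j\in A_j}q_{kj}(a_j)f_j(a_j). \tag{2}
$$

*Proof.* Expanding the product over $j\neq i$ gives one term for each $\mathbf a_{-i}$. After summing over $k$, the term of $\mathbf a_{-i}$ is $p(s,\mathbf a_{-i})\bigl(f_i(s)-f_i(t)\bigr)\prod_{j\ne i}f_j(a_j)$, as in the definition of $\Delta_{ist}$. □

The right side of (2) is a sum of products of sums of input numbers, with polynomially many terms in all. It can therefore be evaluated exactly in polynomial time.

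A *product form* for an instance of Inverse-Utility consists of invertible rational matrices $M_i$ and product functions $f_{ilh}$ with the following property: for every vector $\theta_i$, the parameters $\mathbf v_i=M_i\theta_i$ give player $i$ the utility $\sum_h\theta_i(h)f_{ilh}$ in game $G_l$.

**Lemma 4.2.** *Given an instance together with a product form,* Inverse-Utility *can be solved in polynomial time.*

*Proof.* Consider the LP in $(\mathbf v,\theta)$ consisting of the side constraints, the equations $\mathbf v_i=M_i\theta_i$, and

$$
\sum_h\Delta_{ist}(p_l,f_{ilh})\,\theta_i(h)\ge0\qquad\text{for all } l,\ i \text{ and } s,t\in A_{il}. \tag{3}
$$

By linearity, (3) is the equilibrium condition (1) for all $L$ games. Every $\mathbf v_i$ has the form $M_i\theta_i$, so the feasible vectors $\mathbf v$ are exactly the solutions of the instance. Compute the coefficients by (2) and solve the LP. □

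### 4.2 Product Forms for the Standard Succinct Games

We use the same outcomes as [8]. They are of two kinds.

**Graphical, Polymatrix, Hypergraphical and Scheduling Games.** In these classes, each outcome of player $i$ says that the players in some set $T$ take prescribed actions $(b_j)_{j\in T}$.

| Class | Payoff or cost of player $i$ | $T$ | Prescribed actions |
|---|---|---|---|
| Graphical | a table indexed by the actions of $i$ and its neighbors | $i$ and its neighbors | any |
| Polymatrix | a sum of two-player tables | $\{i,j\}$, $j\neq i$ | any |
| Hypergraphical | a sum of tables, one per hyperedge containing $i$ | the hyperedge | any |
| Scheduling | the total running time of the jobs on the machine chosen by $i$ | $\{i,j\}$, possibly $j=i$ | one machine $\mu$ for both |

The corresponding column of the outcome matrix is $\prod_{j\in T}\mathbf 1[a_j=b_j]$, which is a product function. An outcome absent from a particular game has a zero column, which is also a product function. So the columns themselves give a product form, with $M_i$ the identity.

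In scheduling games, $v_i(\mu,j)$ is the running time of job $j$ on machine $\mu$, and side constraints make it independent of $i$.

**Congestion, Facility Location and Network Design Games.** Here an action is a set of resources: an arbitrary listed set, a single facility, or a path. Let $\ell_e(\mathbf a)$ be the number of players using resource $e$. The outcomes are the pairs $(e,r)$ with $1\le r\le n$, and the cost of player $i$ is

$$
u_i(\mathbf a)=\sum_{e\in a_i}v_i\bigl(e,\ell_e(\mathbf a)\bigr).
$$

Side constraints make $v_i(e,r)$ independent of $i$. In facility location and network design games, the users of a resource split its cost equally, which adds the side constraints $r\,v_i(e,r)=v_i(e,1)$.

Substitute

$$
v_i(e,r)=\sum_{z=1}^n\theta_i(e,z)\,z^{\,r-1}. \tag{4}
$$

For each $e$, the matrix of this substitution is the Vandermonde matrix on the distinct nodes $1,\dots,n$. It is invertible, its entries have $O(n\log n)$ bits, and it is the same in all $L$ games. When $e\in a_i$, the exponent $\ell_e(\mathbf a)-1$ counts the other users of $e$. Hence

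$$
u_i(\mathbf a)=\sum_e\sum_{z=1}^n\theta_i(e,z)\cdot\mathbf 1[e\in a_i]\prod_{j\ne i}z^{\mathbf 1[e\in a_j]}, \tag{5}
$$

which is a product form.

Both product forms can be written down in polynomial time, so Lemma 4.2 gives the main theorem.

**Theorem 4.3.** Inverse-Utility *has a polynomial-time algorithm for graphical, polymatrix, hypergraphical, congestion, facility location, network design and scheduling games.* □

The LP describes the whole set of solutions, so any objective used in [8] to choose among them can still be used. The next two remarks are not part of the proof.

**Remark 4.4 (Other linear games).** The source also states a conditional result for arbitrary linear succinct games [8, Lemma 4.2]. Its hypothesis provides a polynomial-time algorithm for the numbers

$$
P_k(o,s)=\sum_{\mathbf a_{-i}}O_i\bigl((s,\mathbf a_{-i}),o\bigr)\prod_{j\ne i}q_{kj}(a_j).
$$

By the definition of $\Delta_{ist}$, the coefficient of $v_i(o)$ in (1) is $\sum_k\lambda_kq_{ki}(s)\bigl(P_k(o,s)-P_k(o,t)\bigr)$. Under that hypothesis, therefore, (1) is already an explicit LP.

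**Remark 4.5 (Paths that are not listed).** Suppose that the actions of each player are all the paths between its two terminals in a given graph, that each $q_{kj}$ is listed by its support, and that the side constraints include $\mathbf v\ge0$. The theorem still holds, although there may be exponentially many actions.

Fix a game, a player $i$, and a path $s$ in the support of some $q_{ki}$. For all other $s$, condition (1) is vacuous. Give edge $e$ the length

$$
w_e=\sum_{\mathbf a_{-i}}p(s,\mathbf a_{-i})\;v_i\bigl(e,\,1+|\{j\ne i:e\in a_j\}|\bigr)\ \ge 0 .
$$

Substituting (4) and factoring as in (2) expresses $w_e$ as an explicit linear form in $\theta_i$. The equilibrium constraints for $s$ say that $s$ is a shortest path under these lengths. Let $w(s)$ be its length.

Introduce node variables $y$. Require $y=0$ at the origin, $y\ge w(s)$ at the destination, and $y(\beta)\le y(\alpha)+w_e$ whenever $e$ leads from $\alpha$ to $\beta$. If such $y$ exist, summing along any path between the terminals shows that its length is at least $w(s)$. Conversely, if $s$ is shortest, take $y$ to be the distance from the origin, capped at $w(s)$. These constraints replace (3) and keep the LP of polynomial size.

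## 5 Learning the Structure of Graphical Games

The hardness result of [8] concerns solutions in which players care about their own actions.

**Condition 2 (Non-indifference).** *Each player $i$ has $u_i(s,\mathbf a_{-i})\ne u_i(t,\mathbf a_{-i})$ for some $s$, $t$ and $\mathbf a_{-i}$.*

We reduce from Positive One-in-Three SAT. An instance is a list of clauses, each a triple of distinct variables. The question is whether some $0/1$ assignment gives the value $1$ to exactly one variable in every clause. This problem is NP-complete ([10]; see [4, problem LO4]).

**Theorem 5.1.** *With Condition 2 imposed,* Inverse-Game *is NP-hard for graphical games. On the hard instances,* Inverse-Utility *can be solved in polynomial time for every fixed choice of graphs.*

*Proof.* For each variable $x$, create two players $x$ and $x'$ with actions $\{0,1\}$. Every candidate graph will be a perfect matching. A player's parameters thus form one table $v(a,b)$, indexed by its own action $a$ and its neighbor's action $b$. In every candidate graph, Condition 2 says that $v(0,b)\ne v(1,b)$ for some $b$.

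Create one game for each clause $(x_1,x_2,x_3)$. In the observed play, $x_1,x_2,x_3$ toss independent fair coins, $x_1'$ plays $1$, and everyone else plays $0$. The candidate graphs are $H_1,H_2,H_3$. To obtain $H_h$, match every $x$ to $x'$ and then exchange the partners of $x_1$ and $x_h$. In $H_h$, player $x_h$ faces the action $1$, and the other two variables of the clause face $0$.

We claim that *a choice of graphs admits valid utilities if and only if each variable $x$ faces the same action $\tau(x)$ in all clauses containing it.*

A player who tosses a coin while facing $b$ has $v(0,b)=v(1,b)$, by (1). If this happened for both values of $b$, Condition 2 would fail. This proves necessity.

For sufficiency, use the tables

$$
v_x(a,b)=\mathbf 1[a=0\text{ and }b\ne\tau(x)],\qquad v_{x'}(a,b)=\tfrac12\,\mathbf 1[a=b].
$$

They satisfy Conditions 1 and 2. For $x$, action $0$ is always optimal, and both actions are optimal against $\tau(x)$. Player $x'$ either faces a fair coin, against which both actions are optimal, or plays $0$ against $0$. Every observation is therefore an equilibrium, and the claim follows.

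For any choice of graphs as in the claim, $\tau$ gives the value $1$ to exactly one variable per clause. Conversely, such an assignment $\tau$ yields a choice as in the claim: in each clause, select the $H_h$ with $\tau(x_h)=1$. This proves NP-hardness. When the graphs are fixed, the criterion in the claim can be checked directly, and the tables above supply the utilities. □

**Remark 5.2 (Separate parameters for each neighborhood).** The construction in [8] has a hub player with a single action, exempt from Condition 2. Every other player has separate parameters for being isolated and for being joined to the hub, and must be non-indifferent in at least one of the two cases. Our proof also works under these conventions. Replace the primed players by the hub, let $H_h$ be the single edge from $x_h$ to the hub, and read "$x$ faces $b$" as "$x$ has $b$ neighbors". The claim and the tables $v_x$ are unchanged.
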